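# The Threshold for Incentive-Compatible Kidney Chains in a Slightly Semi-Random Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A kidney exchange wants to select a long path from an altruistic donor in a directed graph on at most $n$ nodes. The nodes belong to at most $h$ hospitals, which may hide nodes and divert the selected path. Blum and Gölz (EC 2021) add each edge between hospitals to a worst-case graph with probability $p$. Their mechanism limits gains from manipulation to a factor $1+o(1)$ and competes with the longest path on which each hospital's subpaths have average length at least $s$, provided that $ps^2=\omega(\log^5 n)$.

We show that, for $p\le 1/n$, the governing quantity is $ps\ell$, where $\ell\ge s$ is a lower bound on the length of the benchmark path. A deterministic mechanism that knows a lower bound on $p$ gives both guarantees with high probability whenever $ps\ell=\omega(\log(1+\min\{h,\ell/s\}))$. For $p=n^{-c}$ with $1<c<2$, constant $h$, and a benchmark of linear length, this reduces the required $s$ from about $n^{c/2}$ to any $\omega(n^{c-1})$. For $\ell\le n/5$, the condition is necessary for deterministic mechanisms, both when $h$ is constant and when $h\ge \ell/s$. Our guarantees also hold against coalitions, and against an adversary who adds edges between hospitals after seeing the random ones, a case that Blum and Gölz left open. Like theirs, our mechanism solves NP-hard subproblems.

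## 1 Introduction

An altruistic kidney donor can start a long chain of transplants, in which each recipient's paired donor gives to the next patient. A long chain usually has to cross between hospitals, and each hospital cares chiefly about its own patients. A hospital may therefore withhold patient–donor pairs from the exchange. It may also wait until the chain arrives and then continue it privately.

On worst-case compatibility graphs, these incentives rule out near-optimal chains. Blum and Gölz [7] showed that a very small random perturbation changes the picture. They add each possible edge between hospitals with probability $p$, which may be far below $1/n$. Their benchmark $\mathit{AvgOpt}^s$ is the longest chain on which every participating hospital's *segments*, its maximal runs of consecutive nodes, have average length at least $s$. Their main theorem [7, Theorem 8] says that one can nearly match this benchmark, with only lower-order incentives to hide or divert, if $ps^2=\omega(\log^5 n)$.

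This condition asks that two *prescribed* segments be joined by a random edge. A mechanism, however, may choose the order in which it visits segments. It is then enough that a segment has random edges to *some* part of the chain, and on a chain of length $\ell$ there are about $ps\ell$ such edges. We show that this weaker requirement determines what is achievable.

### 1.1 Our Techniques and Results

Call a mechanism *$(s,\ell)$-competitive* if, with high probability on all instances with at most $n$ nodes and $h$ hospitals,

- its welfare is at least $(1-o(1))\,|\mathit{AvgOpt}^s|$ whenever $|\mathit{AvgOpt}^s|\ge \ell$, and
- whatever the length of the benchmark, no hospital can gain more than a factor $1+o(1)$ by hiding nodes, diverting the path, or both.

A nonempty benchmark has length at least $s$. Thus, the guarantee of [7] is $(s,s)$-competitiveness.

**Theorem 1.** *Let $p$ and the integers $2\le h\le n$ and $1\le s\le \ell\le n$ vary with $n$.*

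*(a) There is a deterministic $(s,\ell)$-competitive mechanism if either*

1. *$p\le 1/n$ and $ps\ell=\omega\big(\log(1+\min\{h,\ell/s\})\big)$, or*
2. *$\min\{s,\,ps\ell\}=\omega(\log h)$.*

*Its guarantees hold even if hospitals manipulate jointly, and even if an adversary adds edges between hospitals after seeing the random edges.*

*(b) Suppose that $p\le 1/n$ and $\ell\le n/5$, and that either $h$ is constant or $h\ge \ell/s$. If condition 1 fails, no deterministic mechanism is $(s,\ell)$-competitive, even without an adaptive adversary.*

Condition 2 with $\ell=s$ contains the main theorem of [7] for every $p$. For $p\le 1/n$, the two results compare as follows.

| Benchmark length | Hospitals | Required in [7] | Required here |
|---|---|---|---|
| any | any number | $ps^2=\omega(\log^5 n)$ | $ps^2=\omega(1)$ |
| $\Theta(n)$ | constant | $ps^2=\omega(\log^5 n)$ | $psn=\omega(1)$ |
| $\Theta(n)$ | any number | $ps^2=\omega(\log^5 n)$ | $psn=\omega(\log(2n/s))$ |

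For example, let $p=n^{-1.1}$, and let the graph be a path that alternates between two hospitals in segments of length $n^{0.11}$. The mechanism of [7] needs segments longer than $n^{0.55}$ and returns a single segment. Ours matches $(1-o(1))n$ nodes.

As in [7], we give each hospital a budget of segments that it cannot raise by hiding nodes. Three further steps are needed.

**The choice of scale.** The shortest usable segment length depends on the length of the chain, which depends in turn on which segments are usable. We take the greatest solution of this circular condition, which is monotone in the reports.

**Serving every hospital.** Depth-first search finds a cycle through most segments, but it could miss an entire small hospital, which might then profit from manipulating. We arrange for the missed segments to be a uniformly random set.

**Reaching the cycle.** An adaptive adversary can steer a search from the altruist away from the random edges. We show that no benchmark path can stay among the nodes that lack an internal route to a random edge into the cycle. The proof never exposes the adversary's edges.

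Section 2 defines the model, and Section 3 proves the lower bounds. Section 4 presents the mechanism and a non-asymptotic theorem that implies Theorem 1(a). Section 5 considers variants of the model, and Section 6 concludes. The two probabilistic lemmas are proved in the appendices.

### 1.2 Related Work

Hospital incentives in exchanges with short cycles have been studied in random graphs [2], in worst-case graphs [1], and in worst-case graphs with random ownership [6]. More recent work considers hospitals that reject proposed exchanges [5] and the use of altruists to restore core stability [10]. We know of no improvement on the guarantee of [7] for long chains.

The closest work is that of Blum and Gölz [7]. We take from them the model and the benchmark, the stitching of internal paths through short windows at their ends, the cap on the largest hospital's budget, and the idea of controlling diversions by counting segments. They note an earlier use of a single stitch by Dickerson and Sandholm [11]. Semi-random graph models go back to Blum and Spencer [9].

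Our depth-first search argument is due to Ben-Eliezer, Krivelevich, and Sudakov [3, 4]. Krivelevich, Lubetzky, and Sudakov [12] use this kind of search to join a family of paths into a long cycle of a sparse random digraph. Blum and Mansour [8] apply it to kidney chains in a dynamic random model without strategic hospitals.

## 2 Model

An *instance* is a directed base graph on at most $n$ nodes, a partition of its nodes into sets $V_i$ owned by at most $h$ hospitals, and an *altruist* node $\alpha$, whose owner we call $a$. Edges within one $V_i$ are *internal*, and all others are *cross edges*. A random set $R$ contains each possible cross edge independently with probability $p$.

In the *oblivious* model of [7], the compatibility graph $G$ is the base graph together with $R$. In the *adaptive* model, an adversary sees $R$ and then adds any further cross edges. We prove lower bounds in the oblivious model and positive results in the adaptive one.

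Paths are simple, and the length $|P|$ of a path is its number of nodes. A cross edge on a path is a *hop*, and the maximal internal subpaths are its *segments*. We write $b_i(P)$ for the number of hospital $i$'s segments and $u_i(P)=|P\cap V_i|$ for its *utility*. The *welfare* is $|P|$. The benchmark $\mathit{AvgOpt}^s$ is a longest path $P$ from $\alpha$ in $G$ with $u_i(P)\ge s\,b_i(P)$ for all $i$. It is empty if there is no such path.

Hospitals may hide any of their nodes other than $\alpha$. A mechanism sees the graph induced by the reported nodes, with their owners, and returns a path from $\alpha$. It may depend on numerical parameters such as $n$, $h$, and $p$, but it cannot tell which edges are random.

Afterwards, a hospital may *divert* the path at one of its nodes $v$. This replaces the suffix starting at $v$ by an internal path of $G$ that starts at $v$ and avoids the earlier nodes. The new suffix may use hidden nodes. Robustness to both hiding and diverting is called *matching-time incentive compatibility* [7]. Note that a diversion never increases any $b_i$.

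All logarithms are natural, and "disjoint" means node-disjoint.

## 3 Lower Bounds

We give two obstructions. The first shows that $ps\ell$ must diverge. The second shows that, with many hospitals, it must also outgrow a logarithm. Both assume $p\le 1/2$, so that $1-p\ge e^{-2p}$.

### 3.1 Two Hospitals

**Theorem 2.** *For integers $1\le s\le\ell$, there is a two-hospital instance with at most $5\ell$ nodes and $|\mathit{AvgOpt}^s|\ge\ell$ with the following property. For every deterministic mechanism, with probability at least $e^{-24ps\ell}$, either the welfare is at most half the benchmark or a hospital can double its utility by diverting.*

*Proof.* We use an unbalanced version of the fork in [7, Theorem 1]. Hospital 1 owns a path of $2s$ nodes starting at $\alpha$, and hospital 2 owns a path of $3\ell$ nodes. One base edge leads from the $s$th node of the first path to the start of the second. The benchmark has length at least $s+3\ell\ge 4s$.

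There are $12s\ell$ possible cross edges, so $R$ is empty with probability at least $e^{-24ps\ell}$. Suppose that it is. An output that stays in hospital 1 has length at most $2s$. Any other output gives hospital 1 utility $s$, whereas diverting at $\alpha$ gives it $2s$. ∎

### 3.2 Many Hospitals

**Theorem 3.** *Fix $\kappa\ge1$. Suppose that $s\to\infty$, $\ell/s\to\infty$, and $ps\ell\le \kappa\log(2\ell/s)$. Then, for all large $n$ and every deterministic mechanism, there is an instance with at most $4\ell$ nodes, $\lceil \ell/s\rceil$ hospitals, and $|\mathit{AvgOpt}^s|\ge \ell$ on which, with probability at least $1/512$, one of the following happens:*

- *the welfare is less than $2/3$ of the benchmark, or*
- *a hospital can raise its utility by a factor of at least $1+1/(128\kappa)$, or from zero to a positive value.*

*Proof.* Let $H=\lceil\ell/s\rceil$, $\rho=H^{-1/2}$, and $t=\lfloor s/(64\kappa)\rfloor$. For large $n$, we have $t\ge s/(128\kappa)$ and $ps^2H\le 4\kappa\log H$.

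Each of $H$ hospitals owns a *body*, which is a path of $s$ nodes. Base edges join the bodies into one path from $\alpha$, so the benchmark has length at least $Hs\ge\ell$. Independently with probability $\rho$, each hospital also owns a *tail*. This is a path of $t$ further nodes, with an edge from every node of the body to the first node of the tail. By averaging, it suffices to prove the probability bound over the joint choice of the tails and $R$.

Call a tail *isolated* if no cross edge touches it, and call a hospital *served* if the output contains one of its nodes. Let $X$ count the hospitals that have an isolated tail and would be served if they alone hid it.

*If $X\ge2$, some hospital can manipulate.* A path cannot leave an isolated tail, so the truthful output meets at most one of them. Some hospital counted by $X$ therefore has an unused tail and utility at most $s$. If its utility is zero, it gains by hiding the tail. Otherwise, it gains $t$ nodes by diverting into the tail at its last node on the path.

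*The first moment.* If the welfare is below $2Hs/3$ with probability at least $1/4$, we are done. Otherwise, with probability at least $1/2$, the welfare is at least $2Hs/3$ and there are at most $2\sqrt H$ tails. Call these outcomes *good*. In a good outcome, hospitals with tails own at most $4s\sqrt H$ nodes. Hence at least $2H/3-4\sqrt H\ge H/2$ hospitals without tails are served.

Set
$$\theta=\rho\,(1-p)^{2ts(H-1)}\ \ge\ \rho\, e^{-4ptsH}\ \ge\ H^{-3/4}.$$
Take a good outcome with $T$ tails and a served hospital $i$ without a tail. Giving $i$ an isolated tail produces an outcome in which $X$ counts $i$, and for fixed $i$ this map is injective. It multiplies the probability of the outcome by
$$\frac{\rho}{1-\rho}(1-p)^{2t(s(H-1)+Tt)}\ \ge\ \theta\,\big(1-4ps^2\sqrt H\big)\ \ge\ \frac\theta2 .$$
Thus $\mathbb E X\ge \frac12\cdot\frac H2\cdot\frac\theta2=H\theta/8$.

*The second moment.* Consider the event that hospital $i$ has a tail and that no random edge joins this tail to another hospital's body, in either direction. These $H$ events are independent, and each has probability $\theta$. Since $X$ is at most the number that occur,
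$$\mathbb EX^2\le H\theta+(H\theta)^2\le2(H\theta)^2.$$
By the Paley–Zygmund inequality, $X\ge\mathbb EX/2\ge H^{1/4}/16\ge2$ with probability at least $1/512$. ∎

### 3.3 Discussion of Lower Bounds

These two theorems establish Theorem 1(b). Suppose that condition 1 fails, and pass to a subsequence on which $ps\ell=O(\log(1+\min\{h,\ell/s\}))$. If $ps\ell$ is bounded on a further subsequence, as it must be for constant $h$, then Theorem 2 applies. Otherwise $ps\ell\to\infty$ and $h\ge \ell/s$. This forces $\ell/s\to\infty$, and also $s\to\infty$ because $p\ell\le1$. Then Theorem 3 applies.

The hospitals that manipulate in these instances may be small. When $psn\to0$ and $s\le n/6$, the obstruction also affects hospitals of linear size. To see this, scale up the blocks of [7, Theorem 2]. Starting at $\alpha$, concatenate $k=\lfloor n/(6s)\rfloor$ blocks. Each has a path of $s$ nodes of hospital 1, followed by a choice between $2s$ nodes of hospital 1 and $3s$ nodes of hospital 2. The benchmark is at least $4sk$, and hospital 1 can obtain $3sk$ by itself.

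The expected number of blocks touched by random edges is at most $2pn^2=o(k)$. An untouched block contributes at most $9s$ to $3u_1+2u_2$. With high probability, therefore, every path $\pi$ from $\alpha$ satisfies $u_1(\pi)+2|\pi|\le(9+o(1))sk$. Either the welfare falls $sk/2=\Theta(n)$ short of the benchmark, or hospital 1 gains that much by diverting.

## 4 Matching-Time Incentive Compatibility at the Threshold

Our mechanism does not take $s$ or $\ell$ as input. It competes at once with all paths whose segments are long enough for the length of the path.

For $L\in\{1,\dots,n\}$, define
$$g(L)=\max\Big\{1,\frac1{pL}\Big\},\qquad
\lambda(L)=\begin{cases}\log\big(e+\min\{h,pL^2\}\big)&\text{if }p\le1/n,\\ \log(e+h)&\text{otherwise.}\end{cases}$$
Roughly, one node in $g(L)$ has a random edge into a given set of $L$ nodes. The term $\lambda(L)$ pays for a union bound over hospitals.

We have $\lambda\ge1$, and both $g$ and $g\lambda$ are nonincreasing. For $g\lambda$ with $p\le 1/n$, this holds because $\log(e+y^2)/y$ decreases for $y>0$.

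A path $P$ from $\alpha$ is *$K$-coarse* if every hospital $i$ on it satisfies
$$u_i(P)\ \ge\ K\,g(|P|)\,\max\{b_i(P),\lambda(|P|)\}.$$
This depends only on $P$, and not on the rest of the graph.

### 4.1 Budgets and the Mechanism

Given $0<\varepsilon\le1$, set
$$\delta=1/\lceil30/\varepsilon\rceil,\qquad D=\delta^{-18},\qquad M=2\delta^{-7},\qquad K=DM.$$
We have not optimized these constants.

Let $f_i(k)$ be the largest total length of at most $k$ disjoint internal paths of hospital $i$ in the reported graph. Keeping only the $k$ longest paths of a family shows that
$$f_i(k')\le (k'/k)\,f_i(k)\qquad\text{for }k'\ge k\ge1.\tag{1}$$

For a tentative chain length $L$, put $\sigma(L)=Dg(L)$. Let $U_i(L)$ be the largest total length of a family of disjoint reported internal paths of $i$ whose average length is at least $\sigma(L)$. Set $U_i(L)=0$ if there is no such family. Define
$$w_i(L)=\begin{cases}\lfloor U_i(L)/\sigma(L)\rfloor&\text{if }U_i(L)\ge M\sigma(L)\lambda(L),\\0&\text{otherwise,}\end{cases}$$
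$$k_i(L)=\min\Big\{w_i(L),\sum_{i'\ne i}w_{i'}(L)\Big\},\qquad c_i(L)=f_i\big(k_i(L)\big).$$
We call $k_i$ the hospital's *budget* and $c_i$ its *capacity*. Let $\pi_{\mathit{IR}}$ be a longest internal path from $\alpha$ in the reported graph. All ties are broken by a fixed rule.

> **Mechanism 1.**
>
> 1. If the reported graph has no $K$-coarse path with a hop, return $\pi_{\mathit{IR}}$.
> 2. Let $L^*$ be the largest $L\in\{1,\dots,n\}$ with $\sum_i c_i(L)\ge L$. Set $k_i=k_i(L^*)$ and $c_i=c_i(L^*)$.
> 3. If some path $\pi$ from $\alpha$ has $b_i(\pi)\le(1+\delta)k_i$ and $u_i(\pi)\ge(1-8\delta)c_i$ for all $i$, return such a path.
> 4. Otherwise, *fail* and return $\pi_{\mathit{IR}}$.

Step 2 is a greatest fixed point in the style of Tarski. Lemma 5 below shows that it is well defined.

### 4.2 Main Result

**Theorem 4.** *Fix any instance and any $p\in(0,1]$ and $\varepsilon\in(0,1]$. With probability at least $1-e^{-1/\varepsilon}$ over $R$, the following holds for every set of cross edges that the adversary may add. Let $\pi$ be the output of Mechanism 1 under truthful reports.*

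*(a) Every $K$-coarse path $P$ in $G$ satisfies $u_i(\pi)\ge(1-\varepsilon)u_i(P)$ for all $i$. In particular, $|\pi|\ge(1-\varepsilon)|P|$.*

*(b) Under any profile of reports, followed by any diversions, each hospital $i$ receives utility at most $(1+\varepsilon)u_i(\pi)$.*

We first record the properties of the budgets. We then show that the mechanism rarely fails (Lemma 6), and that it has high welfare (Lemma 7) and limits manipulation (Lemma 8) when it does not fail.

**Lemma 5.**

*(i) If the reported graph contains a $K$-coarse path $P$ with a hop, then $L^*$ exists and $L^*\ge|P|$. Moreover, every hospital $i$ on $P$ has $k_i\ge\delta^{-7}b_i(P)$ and $c_i\ge u_i(P)$.*

*(ii) Whenever $L^*$ exists, $\sum_ic_i=L^*$, and enlarging the reported graph cannot decrease $L^*$ or any $k_i$.*

*Proof.* Both $\sigma$ and $\sigma\lambda$ are nonincreasing. Hence $U_i(L)$, $w_i(L)$, $k_i(L)$, and $c_i(L)$ are, in turn, nondecreasing in $L$ and in the reported graph.

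For (i), let $L=|P|$ and let $i$ be on $P$. Its segments show that
$$U_i(L)\ge u_i(P)\ge M\sigma(L)\max\{b_i(P),\lambda(L)\},$$
so $w_i(L)\ge Mb_i(P)$. Consecutive segments have different owners and $P$ has a hop, so
$$\sum_{i'\neq i}b_{i'}(P)\ge\max\{1,b_i(P)-1\}\ge b_i(P)/2.$$
It follows that $k_i(L)\ge Mb_i(P)/2=\delta^{-7}b_i(P)$, and hence that $c_i(L)\ge u_i(P)$. Summing gives $\sum_ic_i(L)\ge L$, so $L^*\ge L$. Monotonicity transfers both bounds from $L$ to $L^*$.

For (ii), let $L'=\sum_ic_i(L^*)$. Then $L^*\le L'\le n$ and $\sum_ic_i(L')\ge L'$, so maximality gives $L'=L^*$. In a larger graph, the old value of $L^*$ still passes the test in Step 2. Thus neither $L^*$ nor any budget decreases. ∎

**Lemma 6.** *With probability at least $1-e^{-1/\varepsilon}$ over $R$, no choice of additional cross edges makes Mechanism 1 fail under truthful reports.*

The proof is in Appendices A and B. It builds a cycle that nearly fills every capacity, and then enters that cycle along a coarse path.

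**Lemma 7.** *If Mechanism 1 does not fail under truthful reports, then Theorem 4(a) holds.*

*Proof.* If the mechanism returns in Step 1, every coarse path is internal, and $\pi_{\mathit{IR}}$ is at least as long.

Otherwise, $u_i(\pi)\ge(1-8\delta)c_i\ge(1-\varepsilon)c_i$ for all $i$. A coarse path $P$ with a hop has $u_i(P)\le c_i$ by Lemma 5. The same lemma gives $k_a\ge1$, so a coarse path without a hop has $u_a(P)\le f_a(1)\le c_a$. ∎

**Lemma 8.** *If Mechanism 1 does not fail under truthful reports, then Theorem 4(b) holds.*

*Proof.* Suppose that the truthful run returns in Step 1. Hiding nodes cannot create a coarse path, so every manipulated run returns in Step 1 too. Its outcome, even after diversions, is an internal path from $\alpha$. No hospital prefers such a path to the truthful $\pi_{\mathit{IR}}$.

Now suppose that the truthful run returns in Step 3, and let $f_i$, $k_i$, and $c_i$ refer to that run. We claim that any manipulated outcome has at most $(1+\delta)k_i$ segments of each hospital $i$. For an output of Step 3, this holds because the manipulated budgets are at most the truthful ones, by Lemma 5(ii). An output of Step 1 or 4 has a single segment, which belongs to $a$, and $k_a\ge1$. Diversions add no segments, which proves the claim.

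These segments are disjoint internal paths of $G$. By (1), hospital $i$ therefore receives at most
$$f_i\big(\lfloor(1+\delta)k_i\rfloor\big)\le(1+\delta)c_i\le\frac{1+\delta}{1-8\delta}\,u_i(\pi)\le(1+\varepsilon)u_i(\pi).$$
If $k_i=0$, it receives nothing. ∎

Lemmas 6–8 prove Theorem 4.

*Proof of Theorem 1(a).* We first check that $s/(g(\ell)\lambda(\ell))\to\infty$. Under condition 2, this ratio is at least $\min\{s,ps\ell\}/\log(e+h)$, which diverges.

Under condition 1, let $x=ps\ell$ and $\mu=\min\{h,\ell/s\}$. Then $s/g(\ell)=x\to\infty$. Once $x\ge1$, we have $\min\{h,p\ell^2\}\le x\mu$, so
$$\lambda(\ell)\le\log(e+x)+\log(1+\mu)=o(x).$$

In either case, we can let $\varepsilon\to0$ slowly enough that $s\ge Kg(\ell)\lambda(\ell)$ for large $n$. Suppose that $P=\mathit{AvgOpt}^s$ has length at least $\ell$. Since $g\lambda$ is nonincreasing, every hospital on $P$ has
$$u_i(P)\ge s\,b_i(P)\ge Kg(|P|)\lambda(|P|)\,b_i(P).$$
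Thus $P$ is $K$-coarse, and Theorem 4 applies. ∎

## 5 Alternative Modeling Assumptions

**Unknown edge probability.** The mechanism can be run with any lower bound $p_0\le p$. Couple the two random edge sets so that one contains the other, and attribute the surplus to the adversary. In particular, the promise $ps^2=\omega(\log^5n)$ of [7] permits $p_0=\log^5(n)/s^2$, which satisfies condition 2 with $\ell=s$. Recovering their theorem therefore needs no further knowledge of $p$.

**Hidden edges.** Lemmas 5 and 8 use only that the reported graph is a subgraph of $G$. Theorem 4 thus remains true if hospitals can hide individual edges.

**The order of the adversary's moves.** Our adaptive model is the one called "IRAB" in [7, Section 6], where the high-averages benchmark is left unresolved. Theorem 1(a) settles that case. Internal edges, by contrast, must be fixed before $R$ is drawn: the same section of [7] shows that adaptive internal edges restore the worst-case impossibility when $p=o(1/n)$.

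## 6 Discussion

For $p\le1/n$, Theorem 1 identifies the segment length that deterministic mechanisms need, both for a constant number of hospitals and for an unrestricted number. When $h$ grows but stays below $\ell/s$, the bounds can differ by a factor of $\log h$. The lower bounds use diversions, so we also leave open the threshold for mechanisms that need only resist hiding.

The results concern the existence of mechanisms. Computing the capacities includes the longest-path problem, and our constants are far too large for practical use. We also retain the assumptions of a single altruist and a static pool.

## References

[1] I. Ashlagi, F. Fischer, I. A. Kash, and A. D. Procaccia. Mix and match: A strategyproof mechanism for multi-hospital kidney exchange. *Games and Economic Behavior*, 2015.

[2] I. Ashlagi and A. E. Roth. Free riding and participation in large scale, multi-hospital kidney exchange. *Theoretical Economics*, 2014.

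[3] I. Ben-Eliezer, M. Krivelevich, and B. Sudakov. The size Ramsey number of a directed path. arXiv:1005.5171.

[4] I. Ben-Eliezer, M. Krivelevich, and B. Sudakov. Long cycles in subgraphs of (pseudo)random directed graphs. arXiv:1009.3721.

[5] D. Blom, B. Smeulders, and F. Spieksma. Rejection-proof mechanisms for multi-agent kidney exchange. *Games and Economic Behavior* 143:25–50, 2024.

[6] A. Blum, I. Caragiannis, N. Haghtalab, A. D. Procaccia, E. B. Procaccia, and R. Vaish. Opting into optimal matchings. *SODA*, 2017.

[7] A. Blum and P. Gölz. Incentive-compatible kidney exchange in a slightly semi-random model. *EC*, 2021. arXiv:2106.11387.

[8] A. Blum and Y. Mansour. Kidney exchange and endless paths: On the optimal use of an altruistic donor. arXiv:2010.01645.

[9] A. Blum and J. Spencer. Coloring random and semi-random $k$-colorable graphs. *Journal of Algorithms*, 1995.

[10] G. Csáji and T. Nguyen. Core-stable kidney exchange via altruistic donors. arXiv:2602.10725.

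[11] J. P. Dickerson and T. Sandholm. Multi-organ exchange. *Journal of Artificial Intelligence Research*, 2017.

[12] M. Krivelevich, E. Lubetzky, and B. Sudakov. Longest cycles in sparse random digraphs. arXiv:1102.3147.

## Appendix A: A Cycle That Serves Every Hospital

Throughout the appendices, reports are truthful. The quantities in Step 2 then depend only on internal edges, so they are not random. If $L^*$ does not exist, Lemma 5 shows that the mechanism returns in Step 1 whatever the cross edges are. We therefore assume that $L^*$ exists.

We write $\sigma,\lambda,U_i,w_i$ for the values at $L^*$. Note that
$$\sigma\ge D,\qquad p\sigma L^*\ge D,\qquad \delta\le 1/30.$$

Call the hospitals in $I=\{i:k_i>0\}$ *active*. Since $\sum_i c_i=L^*>0$, at least two hospitals have $w_i>0$, and so $I=\{i:w_i>0\}$. Let $j$ maximize $w_j$, and put
$$N=\sum_ik_i,\qquad Y=L^*-c_j.$$
Every $i\ne j$ has $k_i=w_i$. We say that $j$ is *capped* if $k_j<w_j$, in which case $k_j=N/2$. The following facts hold for active hospitals $i$.

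**(F1)** *We have $c_i\ge\sigma k_i$. If $k_i=w_i$, then $c_i=U_i\le2\sigma k_i$.*

A family attaining $U_i$ has at most $w_i$ paths, so $f_i(w_i)\ge U_i\ge\sigma w_i$. A family attaining $f_i(w_i)$ thus has average length at least $\sigma$. Hence $f_i(w_i)=U_i<\sigma(w_i+1)\le 2\sigma w_i$. The first claim now follows from (1).

**(F2)** *We have $k_i\ge\delta^{-7}\lambda$ and $|I|\le e^\lambda$.*

Every nonzero $w_i$ is at least $\lfloor M\lambda\rfloor\ge\delta^{-7}\lambda$. Also, (F1) gives $|I|\le\min\{h,L^*/\sigma\}\le\min\{h,p(L^*)^2\}$.

**(F3)** *We have $k_i\le k_j\le N/2$. If $i\ne j$, then $L^*-c_i\ge L^*/3$. If $j$ is capped, then $Y\le2\sigma k_j$ and $c_j\ge L^*/3$.*

The first claim is immediate from the definition of the budgets. For $i\ne j$, (F1) gives $c_i\le2\sigma k_j\le2c_j$. If $j$ is capped, then $Y\le2\sigma\sum_{i\ne j}k_i=2\sigma k_j\le2c_j$.

Finally, couple $R$ so that it contains two independent sets $R_1$ and $R_2$, each of which includes every possible cross edge independently with probability $p/2$. We use $R_1$ in this appendix and $R_2$ in the next.

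**Lemma 9.** *Let the vertices of a digraph be partitioned into two or three groups, with $N$ vertices in total. Suppose that there is an arc from $A$ to $B$ whenever $A$ and $B$ are $r$-subsets of different groups, where $1\le r<N/27$.*

*If there are two groups, whose sizes differ by $d\le N/2$, then some cycle misses at most $d+8r$ vertices. If there are three groups, each of size at most $N/2$, then some cycle misses at most $27r$ vertices. In both cases, the cycle uses only arcs between different groups.*

*Proof.* First take sets $A$ and $B$ of equal size in different groups. We recall from [4, Lemma 2.3] why an alternating path covers all but at most $4r$ vertices of $A\cup B$.

Run depth-first search using only the arcs between $A$ and $B$. Let $S$ be the set of finished vertices and $T$ the set of unvisited ones. The stack is a path, and no arc of the search leads from $S$ to $T$. At some moment, $|S|=|T|$. The stack then has even length, so it meets $A$ and $B$ equally often. It follows that $|S\cap A|=|T\cap B|$ and $|S\cap B|=|T\cap A|$. By the hypothesis, all four numbers are less than $r$.

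With two groups, discard $d$ vertices to obtain one such pair $(A,B)$. With three groups of sizes $N_1,N_2,N_3$, pair $\lfloor(N_1+N_2-N_3)/2\rfloor$ vertices of group 1 with equally many of group 2, and symmetrically for the other two pairs of groups. This gives three disjoint pairs and leaves at most three vertices over.

Find an alternating path in each pair, and discard any path with fewer than $4r$ vertices. The bounds on $r$ and $d$ ensure that some path remains. The first $2r$ vertices of a remaining path include $r$ vertices from each of two groups, and so do its last $2r$ vertices. We can therefore join the paths cyclically, each time by an arc from the last $2r$ vertices of one path to the first $2r$ of the next. In total, each pair loses at most $8r$ vertices. ∎

**Lemma 10.** *With probability at least $1-2e^{-1/\delta}$, the internal edges and $R_1$ contain a cycle $C$ that has at most $k_i$ segments and at least $(1-8\delta)c_i$ nodes of every hospital $i$.*

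*Proof.* For active $i$, let $s_i=c_i/k_i\ge\sigma$ and $z_i=\lfloor\delta s_i\rfloor\ge\delta s_i/2$.

**Step 1: Cutting paths into pieces.** We construct exactly $k_i$ disjoint internal paths of hospital $i$, called *pieces*. Each has length between $2z_i$ and $2s_i/\delta$, and together they have at least $(1-4\delta)c_i$ nodes.

Take a family attaining $f_i(k_i)$, padded with empty paths so that it has $k_i$ members. Discard its $\lceil\delta k_i\rceil\le2\delta k_i$ shortest members, which loses at most $2\delta c_i$ nodes. Cut the others into *units* of $2z_i$ consecutive nodes. Discarding the remainders loses at most $2z_ik_i\le2\delta c_i$ nodes. At least $(1-4\delta)k_i/(2\delta)\ge k_i$ units remain.

Along each path, combine consecutive units into pieces of $\delta^{-2}$ units, with at most one smaller piece at the end. A full piece has between $s_i/\delta$ and $2s_i/\delta$ nodes, so there are at most $\delta k_i$ full pieces. There are at most $k_i-\lceil\delta k_i\rceil$ smaller ones. We thus have at most $k_i$ pieces, and we split them at unit boundaries until there are exactly $k_i$.

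**Step 2: Grouping hospitals.** The *size* of a group of hospitals is its number of pieces. We partition $I$ into either

- two groups whose sizes differ by at most $\delta^3N$, or
- three groups with sizes in $[\delta^3N,N/2]$,

in such a way that any $i$ and $i'$ in different groups satisfy
$$p\,s_is_{i'}N\ge D/2.\tag{2}$$

If $j$ is capped, use the groups $\{j\}$ and $I\setminus\{j\}$, which have equal size. Here $s_jN=2c_j\ge2L^*/3$ by (F3). Together with $s_i\ge\sigma$, this gives (2).

If $j$ is not capped, then $L^*\le2\sigma N$ by (F1), so (2) holds for all pairs of active hospitals. Start from singletons, and merge the two smallest groups as long as there are at least four. All sizes stay at most $N/2$, so we end with two equal groups or with three groups. If there are three and the smallest has size below $\delta^3N$, merge it with the second smallest. The two remaining sizes then differ by at most $\delta^3N$.

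**Step 3: An auxiliary digraph.** Take the $N$ pieces as vertices. For pieces of hospitals $i$ and $i'$ in different groups, draw an arc if $R_1$ has an edge from the last $z_i$ nodes of the first piece to the first $z_{i'}$ nodes of the second. These arcs are independent. By (2), each is absent with probability at most
$$\exp(-pz_iz_{i'}/2)\ \le\ \exp\big(-\delta^{-16}/(16N)\big).$$
Using independent auxiliary coins, delete arcs so that equality with the right-hand side holds for every arc. The distribution of the digraph is now invariant under permutations within each group.

Let $r=\lfloor\delta^7N\rfloor$. By (F2), $r\ge\delta^7N/2$. The hypothesis of Lemma 9 fails with probability at most
$$4^N\exp\big(-r^2\delta^{-16}/(16N)\big)\le4^N\exp(-\delta^{-2}N/64)\le e^{-N}.$$

Suppose that it holds. With three groups, a longest cycle misses at most $27r\le\delta^6N$ pieces. With two groups, each has size at least $N/3$, and a longest cycle misses at most $(\delta^3+\delta^6)N$ pieces. In both cases, it misses at most a $4\delta^3$ fraction of each group.

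**Step 4: Spreading the loss.** Choose a longest cycle uniformly at random, taking the empty cycle if there is none. Condition on the number of missed pieces in each group, and suppose that these numbers obey the bound just proved. By invariance, the missed pieces of a group form a uniformly random subset of the given size.

For $t=\lceil\delta^2k_i\rceil$, the probability that hospital $i$ misses at least $t$ pieces is therefore at most
$$\binom{k_i}{t}(4\delta^3)^t\le(4e\delta)^t\le e^{-t}\le e^{-\delta^{-5}\lambda}.$$
There are at most $e^\lambda$ active hospitals. Except with total probability $e^{-N}+e^{-(\delta^{-5}-1)\lambda}\le2e^{-1/\delta}$, every active hospital thus misses fewer than $\delta^2k_i$ pieces. These contain at most $2\delta c_i$ nodes.

Finally, replace each arc of the cycle by a corresponding edge of $R_1$. Each piece is entered within its first $z_i$ nodes and left within its last $z_i$ nodes, and these two windows are disjoint. We obtain a simple cycle $C$, at a further loss of at most $2z_ik_i\le2\delta c_i$ nodes for hospital $i$. Its total loss is at most $8\delta c_i$, and each piece contributes at most one segment. ∎

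## Appendix B: Reaching the Cycle, and Proof of Lemma 6

Condition on $R_1$ and the auxiliary coins, and suppose that they yield a cycle $C$ as in Lemma 10. The set $R_2$ is still unexposed.

Call a node $v$ of an active hospital *trapped* if no node that is internally reachable from $v$, including $v$ itself, has an $R_2$-edge into $C$. Which nodes are trapped does not depend on the adversary. Every node that is internally reachable from a trapped node is also trapped.

**Lemma 11.** *With probability at least $1-e^{-1/\delta}$ over $R_2$, the following holds for every choice of cross edges: each $K$-coarse path with a hop contains a node that is not trapped.*

*Proof.* **Step 1: Trapped paths of a fixed length.** For active $i$ and an integer $m\ge1$, let $\nu_i(m)$ be the maximum number of disjoint $m$-node internal paths of $i$. Let $X_i(m)$ be the maximum number of disjoint $2m$-node internal paths of $i$ that consist of trapped nodes. We claim that
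$$\mathbb EX_i(m)\le\nu_i(m)\exp\big(-pm\,|C\setminus V_i|/2\big).\tag{3}$$

Let $W\subseteq V_i$ be the set of nodes from which at least $m$ nodes are internally reachable. Before exposing $R_2$, fix a maximum-cardinality family $\mathcal F$ of disjoint $m$-node internal paths within $W$.

Consider $X_i(m)$ disjoint trapped paths of $2m$ nodes. Their first halves lie in $W$, and they are disjoint from every member of $\mathcal F$ that has no trapped node. Since $\mathcal F$ has maximum cardinality, at least $X_i(m)$ of its members must contain a trapped node.

If a member contains a trapped node, then its last node is trapped. That node lies in $W$, so this event has probability at most $(1-p/2)^{m|C\setminus V_i|}$. Since $|\mathcal F|\le\nu_i(m)$, we obtain (3).

**Step 2: All lengths at once.** Lemma 10 gives $|C\setminus V_i|\ge\frac23(L^*-c_i)$. For $m\ge\sigma$, we also have $m\nu_i(m)\le U_i$. By (F1) and (F3), it follows that
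$$\mathbb E\Big[m\sum_{i\in I\setminus\{j\}}X_i(m)\Big]\le Y\,e^{-pmL^*/9}\qquad\text{for }m\ge\sigma.$$

For hospital $j$, we claim that $m\nu_j(m)\le L^*$ whenever $m\ge3\sigma L^*/Y$. If $j$ is not capped, then $m\nu_j(m)\le U_j=c_j\le L^*$. If it is capped, (F3) gives $mk_j>L^*\ge f_j(k_j)$. In that case $\nu_j(m)<k_j$, and so $m\nu_j(m)\le f_j(k_j)\le L^*$. Consequently,
$$\mathbb E[mX_j(m)]\le L^*e^{-pmY/9}\qquad\text{for }m\ge3\sigma L^*/Y.$$

We now require, for every power of two $m$ in the respective range, that
$$m\sum_{i\in I\setminus\{j\}}X_i(m)\le\frac{Y}{pmL^*}\qquad\text{and}\qquad mX_j(m)\le\frac{L^*}{pmY}.\tag{4}$$
Let $x=pmL^*$ in the first case and $x=pmY$ in the second, so that $x\ge D$ in both. By Markov's inequality, each requirement fails with probability at most $xe^{-x/9}\le e^{-x/10}$. Since $x$ doubles with $m$, the total failure probability is at most $4e^{-D/10}\le e^{-1/\delta}$. From now on, assume (4).

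**Step 3: From fixed lengths to average lengths.** Consider $b$ disjoint trapped internal paths with total length $u$ and average length $A=u/b\ge8$. Let $m$ be the power of two in $(A/8,A/4]$. These paths contain at least $u/(2m)-b\ge u/(4m)$ disjoint subpaths of $2m$ nodes. Hence (4) has two consequences.

- If the paths belong to hospitals other than $j$ and $A\ge8\sigma$, then
$$u\le \frac{32Y}{pAL^*}.\tag{5}$$
- If the paths belong to $j$ and $A\ge24\sigma L^*/Y$, then
$$u\le \frac{32L^*}{pAY}.\tag{6}$$

**Step 4: No coarse path is trapped.** Suppose that, for some choice of cross edges, a $K$-coarse path $P$ with a hop consists only of trapped nodes. Let $L=|P|$. By Lemma 5, $L\le L^*$ and all hospitals on $P$ are active.

Let the segments of $P$ outside hospital $j$ have number $b\ge1$, total length $y$, and average length $A=y/b$. Coarseness gives $A\ge Kg(L)$. Therefore
$$A\ge Kg(L^*)=M\sigma\ge24\sigma\qquad\text{and}\qquad pAL\ge K.$$
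By (5),
$$y\le\frac{32Y}{pAL^*}\le\frac{32\,YL}{KL^*}\le\frac L2.$$

Hospital $j$ thus owns at least $L/2$ nodes of $P$, in at most $b+1\le2b$ segments. Their average length $A_j$ satisfies
$$A_j\ge\frac{L}{4b}=\frac{AL}{4y}\ge\frac{K}{128}\cdot\frac{AL^*}{Y}\ge\frac{AL^*}{Y}\ge\frac{24\sigma L^*}{Y}.$$
We may therefore apply (6), which gives
$$u_j(P)\le\frac{32L^*}{pA_jY}\le\frac{32}{pA}\le\frac{32L}{K}<\frac L2.$$
This is a contradiction. ∎

*Proof of Lemma 6.* The conclusions of Lemmas 10 and 11 both hold with probability at least $1-3e^{-1/\delta}\ge1-e^{-1/\varepsilon}$. Suppose that they do, and let the adversary add any cross edges.

If the mechanism does not return in Step 1, there is a $K$-coarse path $P$ with a hop. Let $v$ be its first node that is not trapped. Choose an internal path $Q$ from $v$ to a node with an $R_2$-edge into $C$. No node of $Q$ is trapped, so $Q$ avoids all nodes that precede $v$ on $P$.

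Follow $P$ up to $v$, then $Q$, and then the edge into $C$, stopping at the first node of $C$ encountered along the way. From that node, continue around $C$ until all of its nodes have been visited. The result $\pi$ is a simple path from $\alpha$ that contains every node of $C$. Hence $u_i(\pi)\ge(1-8\delta)c_i$ for all $i$.

The part of $\pi$ before $C$ has at most $b_i(P)$ segments of hospital $i$, and opening the cycle splits at most one of its segments. For active $i$, Lemma 5 and (F2) give
$$b_i(\pi)\le b_i(P)+k_i+1\le(1+2\delta^7)k_i\le(1+\delta)k_i.$$
Inactive hospitals appear on neither $P$ nor $C$. Thus $\pi$ meets the requirements of Step 3, and the mechanism does not fail. ∎
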